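# The Incoherence Cost of Conditional Distributions: Stability and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice system assigns a distribution to every nonempty menu of $n$ labels. Learning from conditional samples usually assumes that these distributions are the conditionals of one prior, called a Luce model. We determine, up to universal constants, what is lost when this holds only approximately. All errors are measured in total variation on the worst menu.

If the law of total probability holds within $\eta>0$ for every partition of every menu, we prove that one Luce model is within $O(\eta)$ on all menus. The constant does not depend on $n$. If the law is assumed only for partitions into at most $r$ parts, the best constant becomes $\Theta(\log n/\log r)$. The case $r=2$ is Luce's choice axiom.

We also give a polynomial-time adaptive learner for arbitrary choice systems. It draws $O(n\log(n/\delta)/\varepsilon^2)$ samples from menus of size at most $k$. With probability $1-\delta$, it returns a Luce model with error

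$$O(n/k)\cdot\mathrm{opt}+\varepsilon,$$

where $\mathrm{opt}$ is the distance to the class of Luce models. The factor $n/k$ is necessary. With unrestricted menus, constant-factor agnostic learning therefore has the same query cost in $n$ and $\varepsilon$ as learning an exact model.

## 1 Introduction

Suppose every nonempty menu $S\subseteq[n]$ carries a distribution $P_S$ on its labels. It may describe a customer's choice, a data provider's output, or a forecast given the event $S$. The standard assumption is that some weight vector $w\in(0,\infty)^n$ satisfies $P_S=w_S$ for all $S$, where $w_S(i)=w_i/w(S)$. This is the Luce, or multinomial logit, model (Luce, 1959).

The exact model is now well understood. Dewasurendra (2026) showed that learning $P_{[n]}$ from pairs takes $\Theta(n\log(1/\delta)/\varepsilon^2)$ queries, settling the pairwise case of a question of Kleinberg et al. (2026). Chierichetti et al. (2026) showed that learning all menus at once takes $\Theta(n\log n/\varepsilon^2)$ queries and that pairs again suffice.

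These guarantees depend heavily on exactness. Dewasurendra's hard instance has one heavy label and many light ones. Changing each pair probability by $O(1/n)$ then changes the implied global distribution by a constant. Customers and independent providers can hardly be expected to agree to that precision. This raises two questions. Must nearly consistent conditional distributions be close to the conditionals of one prior? If a good prior exists, can a learner find one after seeing only a few of the $2^n-1$ menus?

We answer both. The distance from $P$ to the model class is

$$\mathrm{opt}(P)=\inf_w d(P,w),\qquad d(P,w)=\max_S d_{\mathrm{TV}}(P_S,w_S).\tag{1}$$

Internal inconsistency is measured by the failure of the law of total probability:

$$\Gamma_r(P)=\max\ d_{\mathrm{TV}}\Big(P_S,\ \sum_tP_S(S_t)P_{S_t}\Big).\tag{2}$$

The maximum runs over all menus $S$ and all partitions of $S$ into at most $r$ menus $S_t$. Write $\Gamma=\Gamma_n$. Up to a factor two, $\Gamma_2$ is the largest violation of Luce's choice axiom, which states that $P_S(A)=P_S(T)P_T(A)$ for $A\subseteq T\subseteq S$.

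**Theorem 1** (Stability). *There is a universal constant $C$ such that every choice system on $n\ge2$ labels satisfies*

$$\tfrac13\,\Gamma(P)\le\mathrm{opt}(P)\le C\,\Gamma(P),\tag{3}$$

*and, for $2\le r\le n$,*

$$\mathrm{opt}(P)\le C\,\frac{\log n}{\log r}\,\Gamma_r(P).\tag{4}$$

*For each $n\ge4$, some system has $\mathrm{opt}(P)\ge1/30$ and $\Gamma_r(P)\le\log r/\log n$ for all $2\le r\le n$.*

The choice axiom and the law of total probability are equivalent when they hold exactly. Theorem 1 shows that only the second is stable uniformly in $n$.

**Theorem 2** (Agnostic learning). *There is a universal constant $C$ such that, for $2\le k\le n$ and $0<\varepsilon,\delta<1/2$, a polynomial-time adaptive learner has the following guarantee. On every choice system $P$, it makes at most $Cn\log(n/\delta)/\varepsilon^2$ queries to menus of size at most $k$. With probability at least $1-\delta$, its output satisfies*

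$$d(P,\widehat w)\le C\,\frac nk\,\mathrm{opt}(P)+\varepsilon.\tag{5}$$

*The learner does not need to know $\mathrm{opt}(P)$.*

The dependence of the budget on $n$ and $\varepsilon$ matches the lower bound of Chierichetti et al. (2026) for exact models. Section 5 shows that no number of queries improves the order of the factor $n/k$. With $k=n$, the two theorems together give error $O(\Gamma(P))+\varepsilon$. Table 1 compares the forms of access.

Table 1: The factor multiplying $\mathrm{opt}(P)$, for small $\varepsilon$ and $\delta$.

| Access | Factor | Queries |
|---|---|---|
| Pairs | $\Theta(n)$ | $O(n\log(n/\delta)/\varepsilon^2)$ |
| Menus of size at most $k$ | $\Theta(n/k)$ | $O(n\log(n/\delta)/\varepsilon^2)$ |
| All menus | $\Theta(1)$ | $O(n\log(n/\delta)/\varepsilon^2)$ |
| All menus, nonadaptive | $\Omega(n/\log Q)$ | $Q\ge2$ |

**Why the obvious priors fail.** Taking $w=P_{[n]}$ gives no control on menus whose total probability is below the inconsistency level. Fitting $w$ to pairs misjudges a heavy label against a large crowd of light ones. Multiplying conditional probabilities down a tree adds an error at each level. A good prior must be accurate relative to the mass of each menu, and these masses may span order $n$ different scales.

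**Why errors need not accumulate.** We group labels into blocks of rapidly increasing mass. Each label is weighed against a random piece of the preceding block. Every label of that block enters the piece with the same probability, so errors in its individual weights do not bias the measurement. The accuracy inside the new block is then independent of the accuracy inside the old one. A separate gluing lemma passes from adjacent blocks to all menus. Both theorems follow this plan.

**Contributions.**

1. We prove that the law of total probability is stable with a dimension-free constant, and find the sharp order of the constant for each number of parts.
2. We learn a near-best Luce model on all menus from a near-linear number of samples, with no assumption on the choice system.
3. We show that a constant approximation factor requires menus of linear size, and requires either adaptivity or exponentially many queries.

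## 2 Model and Algorithm

A query to $S$ returns an independent draw from $P_S$. We regard $P_S$ as a distribution on $[n]$ and allow zero probabilities. Write $\|v\|_S=\sum_{i\in S}|v_i|$. Logarithms are natural. All constants in $O(\cdot)$ are universal, and "small" means below a universal constant. Given $P$ and weights on $S$, put

$$e(S)=d_{\mathrm{TV}}(P_S,w_S).$$

We use four elementary facts. Let $\Gamma(P)\le\eta$. For menus $T\subseteq S$ and any $A\subseteq T$, the partition of $S$ into $T$ and its complement gives

$$\|P_S-P_S(T)P_T\|_T\le2\eta,\qquad|P_S(A)-P_S(T)P_T(A)|\le\eta.\tag{6}$$

For a partition $(S_t)$ of $S$, replacing first the mixture weights and then the components in (2) gives

$$e(S)\le\eta+\tfrac12\sum_t|P_S(S_t)-w_S(S_t)|+\max_te(S_t).\tag{7}$$

Replacing $P_S$ by $w_S$ in the second inequality of (6) gives

$$w_S(T)\,e(T)\le\eta+2e(S).\tag{8}$$

Finally, for a nonzero vector $v\ge0$ on $S$ and any $\lambda\ge0$, the triangle inequality gives

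$$d_{\mathrm{TV}}(v_S,w_S)\le\|v-\lambda w\|_S/v(S).\tag{9}$$

Algorithm 1 has two subroutines, analyzed in Section 4. The first sorts labels into clusters of comparable weight, from lightest to heaviest. It also estimates the ratio $u_i$ of each label's weight to that of its cluster's center. The second, $\mathrm{Weigh}(B,c)$, estimates $w(B)/w_c$.

**Algorithm 1** Block learner

1. Set $N=\lceil C_0\log(n/\delta)/\varepsilon^2\rceil$ for a large constant $C_0$. Compute the clusters and the ratios $u_i$.
2. Let the first block $B$ be the first cluster, with $\widehat w_i=u_i$.
3. While unassigned clusters remain, set $B'=\emptyset$ and scan them in order. For a cluster $G$ with center $c$:
   - Compute $\widehat\rho=\mathrm{Weigh}(B,c)$. Call $G$ *light* if $\widehat\rho\ge1/20$ and *heavy* otherwise.
   - If $G$ is light or $\widehat w(B')<20\,\widehat w(B)$, add $G$ to $B'$ and set $\widehat w_i=u_i\widehat w(B)/\widehat\rho$ on $G$.
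   - If $G$ is heavy, end the scan.

   After the scan, $B'$ is the next block and replaces $B$.
4. Return $\widehat w$.

If the query count reaches a fixed large multiple of $nN$, the learner stops and returns uniform weights.

## 3 The Law of Total Probability Is Stable

Fix a small $\eta>0$ with $\Gamma(P)\le\eta$. We first give every set a size, without requiring sizes to add exactly.

**Lemma 3** (Size function). *There is a monotone set function $m$, positive on menus and zero on $\emptyset$, such that*

$$P_S(A)=\frac{m(A)}{m(S)}+O(\eta)\qquad\text{for every menu }S\text{ and }A\subseteq S.\tag{10}$$

Appendix A proves this by treating whole menus as competitors in a pairwise tournament. For disjoint sets, (10) implies

$$m(A\cup A')=(1+O(\eta))\,\big(m(A)+m(A')\big).\tag{11}$$

Write $m(i)=m(\{i\})$. Taking $w_i=m(i)$ and iterating (11) would lose a factor $\log n$. We instead recalibrate $m$ one block at a time. Relabel so that $m(1)\le\dots\le m(n)$.

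**Lemma 4** (Block extension). *There are universal $\gamma_0,C_1>0$ with the following property. Let $\eta,\gamma\le\gamma_0$. Let $B$ be a nonempty interval of labels, with positive weights such that $e(S)\le\gamma$ for all menus $S\subseteq B$. Suppose the set $R$ of labels after $B$ is nonempty. Then some nonempty initial segment $B'$ of $R$ has positive weights such that:*

1. *$e(S)\le C_1\eta$ for all menus $S\subseteq B'$.*
2. *$e(S)=O(\eta+\gamma)$ for all menus $S\subseteq B\cup B'$.*
3. *If $j\in B'$, $T\subseteq B$ and $m(T)\le m(j)$, then $w_j\ge w(T)/2$.*
4. *If $B'\ne R$, then $w(B')\ge16w(B)$, and some $T\subseteq B'$ with $w(T)\ge w(B)$ satisfies $m(T)\le m(j)$ for all $j\in R\setminus B'$.*

The first bound does not involve $\gamma$, so the lemma can be iterated any number of times.

**Proof idea.** Normalize $w(B)=1$ and arrange $B$ around a circle of length one. Let $F(t)$ be the expected $m$-size of the labels in a random arc of length $t$. Give a new label $i$ the weight $w_i$ for which $F(w_i)=m(i)$.

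For a set $Y$ of new labels with $w(Y)\le1$, lay arcs of lengths $w_i$ end to end, and let $T_i$ be their contents. The law of total probability for the parts $\{i\}\cup T_i$ gives

$$\frac{m(\bigcup_iT_i)}{m(Y)}=\sum_{i\in Y}P_Y(i)\frac{m(T_i)}{m(i)}+O(\eta).\tag{12}$$

The coefficients $P_Y(i)$ do not depend on the random rotation, and each ratio on the right has mean exactly one. Hence $m(Y)=(1+O(\eta))F(w(Y))$, however many labels $Y$ contains. The old weights serve only to keep the ratios bounded. Appendices B and C give the full proof.

The next lemma, proved in Appendix D, is used for both main theorems.

**Lemma 5** (Gluing). *Let $P$ be any system with $\Gamma(P)\le\eta$, where $\eta\ge0$. Let $w$ be positive, let $K\ge1$, and let $B_1,\dots,B_L$ partition $[n]$. Suppose that:*

- *(a) $w_i\le Kw_j$ for $i\in B_l$ and $j\in B_{l+1}$;*
- *(b) $w(B_{l+1})\ge16w(B_l)$ for $l\le L-2$;*
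- *(c) $w(B_l)\le Kw_j$ for $j\in B_{l+2}$;*
- *(d) $e(S)\le\gamma$ for every menu inside one block or two consecutive blocks.*

*Then $d(P,w)=O(K(\eta+\gamma))$.*

*Proof of (3) and (4).* Start with $B_1=\{1\}$ and $w_1=1$. Apply Lemma 4 repeatedly with $\gamma=C_1\eta$. Its first conclusion supplies the hypothesis for the next step.

We check Lemma 5 with $K=2$. Conclusion 3, applied to singletons, gives (a). Conclusion 4 gives (b). Applying conclusion 3 at the next step to the set $T$ from conclusion 4 gives (c). Conclusion 2 gives (d). Thus $d(P,w)=O(\eta)$. Letting $\eta$ decrease to $\Gamma(P)$ proves the upper bound in (3), which is trivial when $\Gamma(P)$ is not small.

For the lower bound, every $w$ satisfies $w_S=\sum_tw_S(S_t)w_{S_t}$. Replacing the left side, the mixture weights and the components by those of $P$ costs at most $d(P,w)$ each.

For (4), place the parts of any partition at the leaves of an $r$-ary tree of depth at most $h=\lceil\log_rn\rceil$. Applying (2) level by level puts $P_S$ within $h\Gamma_r$ of some mixture $\sum_t\lambda_tP_{S_t}$. The vector $\lambda$ is then within $h\Gamma_r$ of $(P_S(S_t))_t$ in total variation. Hence $\Gamma\le2h\Gamma_r$, and (3) applies. □

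### 3.1 Few parts allow a slow drift

We prove the last claim of Theorem 1. Let $h=\lfloor n/2\rfloor$ and $\alpha=1/\log n$. Color the first $h$ labels red and the others blue. On menu $S$, choose proportionally to weight $|S|^\alpha$ for red labels and weight one for blue labels. All these weights lie in $[1,3]$.

For a partition of $S$, put $x_t=|S_t|/|S|$. Then $P_S(S_t)\le3x_t$. The laws $P_S(\cdot\mid S_t)$ and $P_{S_t}$ differ only by a shift of $\alpha\log(1/x_t)$ in the log-odds of red. The logistic function $\sigma$ is $\frac14$-Lipschitz, so a partition into at most $r$ parts has defect at most

$$\frac{3\alpha}4\sum_tx_t\log\frac1{x_t}\le\alpha\log r.$$

Now take the $h$ pairs $\{t,h+t\}$ and their union. In any Luce model, the red share of the union is a weighted average of the red shares of the pairs. Since $\sigma'\ge1/6$ on $[0,1]$,

$$2\,\mathrm{opt}(P)\ge\sigma(\alpha\log(2h))-\sigma(\alpha\log2)\ge\frac{\log h}{6\log n}\ge\frac1{15}$$

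for $n\ge4$. This completes the proof of Theorem 1.

### 3.2 Arbitrary event algebras

Because the constant in (3) is dimension-free, it extends to infinite spaces.

**Corollary 6.** *Let $\mathcal A$ be an algebra of sets. For each nonempty $S\in\mathcal A$, let $P_S$ be a finitely additive probability on $\mathcal A$ with $P_S(S)=1$. Suppose*

$$\Big|P_S(A)-\sum_tP_S(S_t)P_{S_t}(A)\Big|\le\eta$$

*for all events $A$ and all finite partitions of $S$ into nonempty events. Then there is a family $(Q_S)$ of the same kind that satisfies the choice axiom exactly and has $|P_S(A)-Q_S(A)|\le C\eta$ for all $A$ and $S$.*

*Proof.* View the numbers $Q_S(A)$ as a point in a product of copies of $[0,1]$. For a finite subalgebra and $\zeta>0$, consider the points that meet all requirements on that subalgebra with error $C\eta+\zeta$. This set is closed. It is nonempty by (3), with the atoms as labels. These sets have the finite intersection property, so compactness gives a common point. □

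## 4 A Near-Best Model Can Be Learned

Set $\eta=\mathrm{opt}(P)+\varepsilon k/n$ and fix $w$ with $d(P,w)\le\eta$. Put

$$\gamma=\frac nk\,\eta=\frac nk\,\mathrm{opt}(P)+\varepsilon.$$

It suffices to prove error $O(\gamma)$ and then divide $\varepsilon$ by a constant. We may assume that $\gamma$ is small. Under this assumption, Appendices E and F prove the following three lemmas.

**Lemma 7** (Clustering). *Using $O(nN)$ pair queries, with probability at least $1-\delta/2$, one can partition $[n]$ into clusters $G_a$ with centers $c_a\in G_a$ and find numbers $u_i$ such that $u_{c_a}=1$ and, for $i\in G_a$,*

$$w_{c_{a+1}}\ge2w_{c_a},\qquad\frac13\le\frac{w_i}{w_{c_a}}\le3,\qquad u_i=(1+O(\gamma))\frac{w_i}{w_{c_a}}.\tag{13}$$

**Lemma 8** (Weighing). *Assume (13). Let $B$ be a nonempty union of clusters preceding that of the center $c$, and let $\rho=w(B)/w_c$. With probability at least $1-\delta/(4n)$, $\mathrm{Weigh}(B,c)$ makes $O(N|B|/(1+\rho))$ queries and returns $\widehat\rho>0$ with*

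$$|\widehat\rho-\rho|=O(\gamma(1+\rho)).$$

*All its menus have size at most $k$.*

The routine deals $B$ into piles that are not much heavier than $c$, and offers $c$ together with a random pile. Each pile contributes bias $O(\eta)$. The menu cap can force order $n/k$ piles, which is the source of the factor in (5).

**Lemma 9** (Adjacent blocks). *If the clustering and all weighings succeed, then $d_{\mathrm{TV}}(\widehat w_S,w_S)=O(\gamma)$ for every menu inside one block or two consecutive blocks of Algorithm 1.*

*Proof of Theorem 2.* Consider the run without the query cap. There are at most $2n$ weighings, so all subroutines succeed with probability at least $1-\delta$. On this event, light clusters have $\rho\ge1/21$ and heavy clusters have $\rho\le1/19$.

During one scan, $\rho$ at least halves from each center to the next, and at most one cluster is heavy. The sum of $1/(1+\rho)$ over the scan is therefore $O(1)$, and the scan costs $O(N|B|)$ queries. The blocks are disjoint, so the total is $O(nN)$ and the cap is not reached.

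Apply Lemma 5 to the exact system $(\widehat w_S)$, which has $\Gamma=0$, and to the weights $w$. Condition (a) holds with $K=5$ by (13), and (d) is Lemma 9.

For $l\le L-2$, the scan that built $B_{l+1}$ ended at a heavy cluster, say with center $c$. By construction, $\widehat w(B_{l+1})\ge20\widehat w(B_l)$. Condition (d) on $B_l\cup B_{l+1}$ then gives (b). Every $j\in B_{l+2}$ lies in that heavy cluster or a later one. Hence $w_j\ge w_c/3\ge w(B_l)$, which gives (c).

It follows that $d_{\mathrm{TV}}(\widehat w_S,w_S)=O(\gamma)$ for every $S$. Adding $d(P,w)\le\gamma$ proves (5). □

**Computation.** We may take $\varepsilon$ to be the reciprocal of an integer. The weights are then sums and products of ratios of counts, and have polynomial bit length. The query cap bounds the running time on every input.

## 5 Large Menus and Adaptivity Are Necessary

Both lower bounds allow the learner to output an arbitrary choice system. They build on the heavy-label family of Dewasurendra (2026).

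Fix $0<\theta\le1$. Give label 1 weight $n-1$ under $w^0$ and weight $(1+\theta)(n-1)$ under $w^1$. Light labels have weight one under both. On a menu with label 1 and $x(n-1)$ light labels,

$$d_{\mathrm{TV}}(w^0_S,w^1_S)=\frac{\theta x}{(1+x)(1+\theta+x)}.\tag{14}$$

This is at most $\theta k/n$ if $|S|\le k$. It is at least $\theta/6$ at $x=1$, and at least $\theta/12$ for $x\in[1/4,1]$.

**Proposition 10** (Menu size). *Let $2\le k<n$ and $0<\eta\le k/n$. Consider a learner that makes any finite number of queries to menus of size at most $k$. For some $P$ with $\mathrm{opt}(P)\le\eta$, its estimate of $P_{[n]}$ has error at least $n\eta/(12k)$ with probability at least $1/2$.*

*Proof.* Take $\theta=n\eta/k$ and make all labels except 1 light. Let $P^0$ follow $w^0$ everywhere. Let $P^1$ follow $w^0$ on menus of size at most $k$ and $w^1$ on larger menus. By (14), $d(P^1,w^1)\le\eta$. The two systems give the same transcript law, while their distributions on $[n]$ are at least $\theta/6$ apart. No output has error below $\theta/12$ for both. □

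The factor $n/k$ also multiplies $\log(1/\delta)/\varepsilon^2$ in Dewasurendra's lower bound for bounded menus. In both cases, a small menu sees only a $k/n$ fraction of the split between heavy and light mass.

**Proposition 11** (Adaptivity). *Let $n\ge18$, let $k=\lceil\log_2(8Q)\rceil\le(n-1)/4$, and let $0<\eta\le k/n$. Consider a learner that chooses $Q$ menus of any sizes before seeing answers. For some $P$ with $\mathrm{opt}(P)\le\eta$, its worst-menu error is at least $n\eta/(24k)$ with probability at least $3/8$.*

*Proof.* Again take $\theta=n\eta/k$. Independently make each label other than 1 a *blocker* with probability $1/2$, and light otherwise. Give blockers a common weight under $w^0$ and $w^1$, so large that the two models differ by at most $\eta$ on every menu containing a blocker. Let $P^0$ follow $w^0$. Let $P^1$ follow $w^1$ on blocker-free menus of size above $k$, and $w^0$ elsewhere. Then $d(P^1,w^1)\le\eta$.

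The learner selects a blocker-free menu of size above $k$ with probability at most $Q2^{-k}\le1/8$. By Hoeffding's inequality, there are fewer than $(n-1)/4$ light labels with probability at most $1/8$. Outside these events, the two systems give the same transcript law and differ by at least $\theta/12$ on the menu of all nonblockers.

Choose between $P^0$ and $P^1$ with a fair coin. The error is at least $\theta/24$ with probability at least $3/8$. Some fixed choice of the blockers and the coin attains this probability. □

Take $\eta=k/n$. A nonadaptive learner with a constant approximation factor, $\varepsilon\le1/48$ and $\delta\le1/3$ then needs $2^{\Omega(n)}$ queries. For exact models, $O(n^2\log^2n)$ nonadaptive queries suffice at constant accuracy (Chierichetti et al., 2026).

## 6 Related Work and Scope

**Learning exact models.** The closest algorithm is that of Chierichetti et al. (2026), which learns an exact Luce model on all menus from $O(n\log n/\varepsilon^2)$ pair queries. We borrow their first step of clustering labels around centers. They also show that additive errors on pairs can grow by a factor $n$ on larger menus, which is the $k=2$ phenomenon in Proposition 10. The new content of Theorem 2 is the guarantee for inexact systems. Kleinberg et al. (2026) and Dewasurendra (2026) also assume exact conditionals, and learn the single distribution $P_{[n]}$.

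**Stability of additivity.** Kalton and Roberts (1983) proved that a nearly additive set function is uniformly close to an additive one, with a dimension-free constant. Corollary 6 is an analogue for conditional probability. Our errors must be small relative to the mass of each conditioning event, and Section 3.1 shows that two-part consistency is then insufficient. That example uses the logarithmic drift familiar from quasi-linear maps (Ribe, 1979). The learning problems also differ: polynomially many queries to a nearly additive function lose a factor of roughly $\sqrt n$ (Chierichetti et al., 2015), while Theorem 2 loses a constant when $k=n$.

**Approximate coherence.** The exact representation theory is classical (Rényi, 1955; Luce, 1959). Chambers and Echenique (2025) prove stability results for axioms of expected utility and discounting. Wu et al. (2026) project inconsistent coordinate conditionals onto a bounded class of pairwise-interaction models under average KL loss. Seshadri and Ugander (2019) study the sample cost of testing the Luce model. These works do not bound (1) in terms of (2).

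**Techniques.** The random arcs are a form of systematic sampling (Madow, 1949), and the halving argument for (17) is in the style of Hyers (1941). Lemma 14 uses the winner chain studied by Kleinberg et al. (2026) and Dewasurendra (2026). Repeating a menu until a reference label appears follows Agrawal et al. (2019). The noisy search is due to Feige et al. (1994).

**Limits and open directions.** We have not optimized the constants. The theorems use the worst menu and assume that the system is defined on all menus. Average-case losses and restricted provider families are not covered. The learner competes with $\mathrm{opt}(P)$ but does not estimate it, since one unqueried menu can change its value.

## 7 Conclusion

The largest violation of the law of total probability determines the distance from a choice system to the Luce class, up to a universal constant. Luce's axiom determines it only up to a logarithmic factor. A model within a constant factor of the best, plus $\varepsilon$, can be learned from a near-linear number of adaptively chosen samples. Large menus do not improve the query rate for learning all menus of an exact model, but under misspecification they reduce the approximation factor from $n$ to a constant.

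## A A Size Function for Menus

The hypothesis below is an approximate form of Kolmogorov's reversibility criterion on triangles.

**Lemma 12.** *On a finite index set, let $\pi_{ab}\in[0,1]$ satisfy $\pi_{ab}+\pi_{ba}=1$. Suppose that $\tau>0$ and*

$$|\pi_{ab}\pi_{bc}\pi_{ca}-\pi_{ba}\pi_{cb}\pi_{ac}|\le\tau$$

*for all $a,b,c$. Then some positive numbers $m_a$ satisfy $\pi_{ab}=m_a/(m_a+m_b)+O(\tau)$ for all $a,b$.*

*Proof.* We may assume that $\tau$ is small. Moving entries toward $1/2$ by at most $\tau$ changes the hypothesis only by a constant factor, so assume all entries lie in $(0,1)$.

Put $D(x,y)=xy+(1-x)(1-y)$ and $x\star y=xy/D(x,y)$. The operation $\star$ multiplies odds. The hypothesis and a direct computation give

$$|\pi_{ac}-\pi_{ab}\star\pi_{bc}|\le\frac{\tau}{D(\pi_{ab},\pi_{bc})},\qquad\frac{\partial(x\star y)}{\partial x}=\frac{y(1-y)}{D(x,y)^2}.\tag{15}$$

Choose a maximal set of centers whose mutual entries lie outside $[1/3,2/3]$. Assign every other index to a center with which its entry lies in that interval.

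For $x,y\ge2/3$, we have $D\ge5/9$ and $x\star y\ge4/5$, and the derivative in (15) is at most $18/25$. Thus the relation $\pi_{ab}>2/3$ is transitive on centers. Number the centers so that $\pi_{ab}>2/3$ for $a<b$.

Choose $m$ so that $\widetilde\pi_{ab}=m_a/(m_a+m_b)$ equals $\pi_{ab}$ for consecutive centers, and for each other index and its center. These pairs form a tree, so this is possible. Let $E_{ab}=|\pi_{ab}-\widetilde\pi_{ab}|=E_{ba}$. For centers $a<b$, (15) gives

$$E_{a,b+1}\le\tfrac95\tau+\tfrac{18}{25}E_{ab}.$$

Hence $E_{ab}\le7\tau$ for all pairs of centers.

For $y\in[1/3,2/3]$ and any $x$, we have $D\ge1/3$, and the derivative is at most two. If $c$ is the center of $b$, then $E_{ab}\le3\tau+2E_{ac}$ for every $a$. Apply this once to each index. □

*Proof of Lemma 3.* For menus $A,A'$, define

$$\pi_{AA'}=\frac{P_{A\cup A'}(A)}{P_{A\cup A'}(A)+P_{A\cup A'}(A')}.$$

The denominator is at least one. Take menus $A_1,A_2,A_3$ with union $U$, and write $x_s=P_U(A_s)$ and $\pi_{st}=\pi_{A_sA_t}$. By (6) with $T=A_s\cup A_t$,

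$$|x_s\pi_{ts}-x_t\pi_{st}|\le\eta.$$

Consecutive terms in the following list therefore differ by at most $\eta$:

$$x_1\pi_{21}\pi_{32}\pi_{13},\quad x_2\pi_{12}\pi_{32}\pi_{13},\quad x_3\pi_{12}\pi_{23}\pi_{13},\quad x_1\pi_{12}\pi_{23}\pi_{31}.$$

By cyclic symmetry we may assume $x_1\ge1/3$. Lemma 12 thus applies with $\tau=9\eta$ and gives a number $m(A)>0$ for each menu.

For $A\subseteq S$, we have $\pi_{AS}\le1/2$ and $\pi_{AS}/(1-\pi_{AS})=P_S(A)$. The map $u\mapsto u/(1-u)$ is Lipschitz on $[0,2/3]$, which proves (10). Finally, set $m(\emptyset)=0$ and replace $m(S)$ by $\max_{A\subseteq S}m(A)$. By (10), this changes each value by a factor $1+O(\eta)$, and it makes $m$ monotone. □

## B Two Uses of Partitions with Many Parts

Throughout Appendices B and C, $\Gamma(P)\le\eta$ and $m$ is given by Lemma 3.

**Lemma 13** (Aggregation). *Let $Y$ be a menu. Let the sets $T_i$, $i\in Y$, be disjoint from each other and from $Y$, with $m(T_i)\le4m(i)$. They may be empty. Then (12) holds.*

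*Proof.* Put $T=\bigcup_iT_i$, $S=Y\cup T$, $\xi_i=m(T_i)/m(i)$ and $\bar\xi=\sum_iP_Y(i)\xi_i$. Define $f(i)=\xi_i$ on $Y$ and $f=-1$ on $T$.

By (10), the mean of $f$ under each $P_{\{i\}\cup T_i}$ is $O(\eta)$. These menus partition $S$, so its mean under $P_S$ is also $O(\eta)$. By (6), that mean equals $P_S(Y)\bar\xi-P_S(T)+O(\eta)$. Hence

$$P_S(T)=P_S(Y)\bar\xi+O(\eta).$$

Since $\bar\xi\le4$, this forces $P_S(Y)\ge1/6$. Divide by $P_S(Y)$ and use (10). □

**Lemma 14** (Comparable chunks). *Partition a menu $S$ into chunks whose $w$-weights are within a factor three of each other. If $e\le\gamma$ on every chunk and every union of two chunks, then $e(S)=O(\eta+\gamma)$.*

*Proof.* Index the chunks $A_s$ by $\mathbb Z/r\mathbb Z$. Put $\alpha_s=P_S(A_s)$ and $\beta_s=w_S(A_s)\le3/r$. For each $j$, merge $A_s$ with $A_{j-s}$. Applying (2) to this partition gives

$$\sum_s\left|\alpha_s-(\alpha_s+\alpha_{j-s})\frac{\beta_s}{\beta_s+\beta_{j-s}}\right|\le2\eta+2\gamma.$$

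Terms with $s=j-s$ vanish. Averaged over $j$, this says that $\alpha$ is nearly stationary for the winner chain of $\beta$.

Each summand equals $|\alpha_s\beta_{j-s}-\alpha_{j-s}\beta_s|/(\beta_s+\beta_{j-s})$. Summing over $j$ gives

$$\|\alpha-\beta\|_1\le\sum_{s,t}|\alpha_s\beta_t-\alpha_t\beta_s|\le12(\eta+\gamma).$$

Now apply (7). □

## C Extending the Weights by One Block

We prove Lemma 4. Normalize $w(B)=1$ and put $\mu=\max_{z\in B}w_z$.

**Random arcs.** Place each $z\in B$ at position $w(\{z'\in B:z'<z\})$ on $\mathbb R/\mathbb Z$, and rotate all positions by one uniform random amount. For a half-open arc $I$, let $B(I)$ be the set of labels in it. Each label belongs to $B(I)$ with probability $|I|$. Moving both endpoints of $I$ forward to the next label positions produces an arc of length $w(B(I))$. Thus

$$\mathbb E\,w(B(I))=|I|,\qquad\big|w(B(I))-|I|\big|\le\mu.\tag{16}$$

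Define $F(t)=\mathbb E\,m(B([0,t)))$ for $0\le t\le1$, and $F(t)=t\,m(B)$ for $t\ge1$. This function is continuous, nondecreasing and unbounded. It vanishes only at zero.

**Step 1: $F$ is nearly linear at each scale.** We claim that

$$F(s)/F(t)=s/t+O(\eta)\qquad\text{for }t>0\text{ and }0\le s\le3t.\tag{17}$$

By (11) and rotation invariance, $F(s+t)=(1+O(\eta))(F(s)+F(t))$ when $s+t\le1$. Let $M\le1$ be the supremum of $|F(s)/F(t)-s/t|$ over $0\le s\le t\le1$ with $t>0$.

We have $F(t/2)/F(t)=1/2+O(\eta)$. For $s\le t/2$, factoring through $F(t/2)$ bounds the error by $M/2+O(\eta)$. For $t/2<s\le t$, the identity

$$F(s)/F(t)=1-F(t-s)/F(t)+O(\eta)$$

gives the same bound. Hence $M=O(\eta)$. Linearity on $[1,\infty)$ extends the claim to all $s\le t$. Taking reciprocals covers $t\le s\le3t$.

**Step 2: sizes of old sets.** For $T\subseteq B$ and $t\ge\max\{w(T),\mu\}$, we claim that

$$m(T)/F(t)=w(T)/t+O(\eta+\gamma).\tag{18}$$

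Let $t'=\min\{1,2t\}$ and $J=B([0,t'))$. Either $J=B$, or (16) gives $t\le w(J)\le3t$. In both cases $J$ is nonempty and $w(T)\le w(J)\le2t'$.

Apply (10) and the bound $e(T\cup J)\le\gamma$ to both $T$ and $J$. Since $J$ has at least half the weight of $T\cup J$, we obtain

$$m(T)/m(J)=w(T)/w(J)+O(\eta+\gamma).$$

Therefore $m(T)w(J)=m(J)\big(w(T)+O(\eta+\gamma)t'\big)$. Taking expectations proves (18) with $t'$ in place of $t$. Multiplying by $F(t')/F(t)$ and using (17) proves (18).

**Step 3: the new weights.** For $i\in R$, let $w_i$ be the least solution of $F(w_i)=m(i)$. These numbers are positive and nondecreasing in $i$.

Let $R_0=\{i\in R:w_i\le16\}$. If $w(R_0)\ge16$ or $R_0=R$, put $B'=R_0$. Otherwise, let $B'$ consist of $R_0$ and the next label. The weights outside $B'$ are discarded at the end of the proof.

Suppose $i\in R$, $T\subseteq B$, $m(T)\le m(i)$ and $w(T)\ge\mu$. By (18) and (17),

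$$F(w_i)\ge m(T)\ge0.9\,F(w(T))>F(w(T)/2),$$

so $w_i\ge w(T)/2$. The labels are sorted by $m$, so this applies to the heaviest singleton of $B$. It gives

$$w_i\ge\mu/2\qquad\text{for all }i\in R.\tag{19}$$

This also covers sets with $w(T)<\mu$, and proves conclusion 3.

**Step 4: sizes of new sets.** Call a menu $Y\subseteq R$ *short* if its weight is at most $96$ after deleting at most one label. We claim that every short menu satisfies

$$m(Y)=(1+O(\eta))\,F(w(Y)).\tag{20}$$

First let $w(Y)\le1$. Partition $[0,w(Y))$ into arcs $I_i$ of lengths $w_i$, and put $T_i=B(I_i)$. By (16) and (19), $\max\{w(T_i),\mu\}\le3w_i$. For small $\gamma_0$, (18) and (17) give

$$m(T_i)\le1.1\,F(3w_i)\le4F(w_i)=4m(i).$$

Lemma 13 therefore applies for every rotation, with an error that does not involve $\gamma$. Since $\mathbb E\,m(T_i)=m(i)$, taking expectations in (12) gives $F(w(Y))/m(Y)=1+O(\eta)$.

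Equation (20) holds exactly for singletons. Every short menu is a disjoint union of $O(1)$ sets, each a singleton or of weight at most one. Adding their sizes by (11) and using (17) proves (20).

**Step 5: menus in the new block.** Submenus of a short menu are short. Thus (10), (20) and (17) give $e(Y)=O(\eta)$ for every short $Y$.

If $S\subseteq B'$ is not short, then $B'=R_0$. All labels of $S$ weigh at most $16$, and $w(S)>96$. Greedy packing partitions $S$ into chunks with weights in $[16,48]$. Any union of two chunks is short, so Lemma 14 gives $e(S)=O(\eta)$. This proves conclusion 1.

**Step 6: menus meeting both blocks.** Let $S=T\cup Y$, with $T\subseteq B$ and $Y\subseteq B'$ nonempty. Suppose first that $Y$ is short. Put $t=2w(S)$, which is at least $\mu$ by (19). By (18), (20) and (17),

$$\frac{m(T)}{F(t)}=\frac{w_S(T)}2+O(\eta+\gamma),\qquad\frac{m(Y)}{F(t)}=\frac{w_S(Y)}2+O(\eta).$$

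Equations (10) and (11) give $P_S(T)=w_S(T)+O(\eta+\gamma)$. Then (7) gives $e(S)=O(\eta+\gamma)$.

If $Y$ is not short, partition $S$ into chunks as in Step 5. Each chunk and each union of two chunks falls under a case already proved, so Lemma 14 applies. This proves conclusion 2.

**Step 7: growth.** Suppose $B'\ne R$. The construction gives $w(B')\ge16$. Every $j\in R\setminus B'$ has $w_j>16$, and hence $m(j)>16m(B)$.

If some label of $B'$ has weight at least one, let $T$ be that singleton. The ordering gives $m(T)\le m(j)$. Otherwise, choose $T\subseteq B'$ with $1\le w(T)\le2$. By (20), $m(T)\le3m(B)\le m(j)$. This proves conclusion 4. □

## D From Adjacent Blocks to All Menus

**Lemma 15** (Overlap). *Let $\Gamma(P)\le\eta$. Let $U,V$ be menus with $w(U\cap V)\ge w(U)/2$ and $e(U)\le1/8$. Then $W=U\cup V$ satisfies*

$$e(W)\le16\eta+8e(V)+8\,w_W(U)\,e(U).\tag{21}$$

*Proof.* Put $s=P_W(U)/w(U)$ and $t=P_W(V)/w(V)$. By (6),

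$$\Delta_U:=\|P_W-sw\|_U\le2\eta+2P_W(U)e(U),\qquad\Delta_V:=\|P_W-tw\|_V\le2\eta+2e(V).$$

Comparing the two approximations on $U\cap V$ gives $|s-t|\,w(U\cap V)\le\Delta_U+\Delta_V$. Since $w(U\setminus V)\le w(U\cap V)$, it follows that $\|P_W-tw\|_W\le2(\Delta_U+\Delta_V)$. By (9),

$$e(W)\le8\eta+4e(V)+4P_W(U)e(U).$$

Substitute $P_W(U)\le w_W(U)+e(W)$ and use $4e(U)\le1/2$. □

*Proof of Lemma 5.* We may assume that $\eta+\gamma$ is small. Put $Z_l=B_1\cup\dots\cup B_l$. For $l\le L-2$, condition (b) gives

$$w(Z_l)\le2w(B_l),\qquad w(Z_l)\le w(Z_{l+1})/16.$$

Apply (21) inductively with $U=Z_l$ and $V=B_l\cup B_{l+1}$. It gives

$$e(Z_{l+1})\le16\eta+8\gamma+e(Z_l)/2.$$

Hence $e(Z_l)\le32\eta+16\gamma\le1/8$ for all $l\le L-1$.

Let $S$ be a menu not covered by (d). Let $B_{l+2}$ be the last block it meets, where $l\ge1$, and pick $j\in S\cap B_{l+2}$. By (b), there is a minimal $Y\subseteq B_{l+1}$ with $w(Y)\ge w(Z_l)$. Conditions (a) and (c) give

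$$w(Z_l)\le2Kw_j,\qquad w(Y)\le w(Z_l)+Kw_j\le3Kw_j.$$

Apply (21) with $U=Z_l$ and $V=B_l\cup Y$ to get $e(Z_l\cup Y)=O(\eta+\gamma)$. Apply it again with $U=Z_l\cup Y$ and $V=Y\cup(S\setminus Z_l)$. Their intersection is $Y$, and $V$ lies in two consecutive blocks. Thus $W=S\cup Z_l\cup Y$ satisfies $e(W)=O(\eta+\gamma)$.

Finally, $w(W)\le6Kw(S)$. Applying (8) to $S\subseteq W$ gives $e(S)=O(K(\eta+\gamma))$. □

## E Clustering and Weighing

In Appendices E and F, $w$, $\eta$ and $\gamma$ are as in Section 4. In particular, $\eta,\varepsilon\le\gamma$.

*Proof of Lemma 7.* Start with one center and insert the other labels one at a time. Assume that the current centers satisfy (13), and let $i$ be the next label.

At most one center has weight strictly between $w_i/\sqrt2$ and $\sqrt2w_i$. Against any other center, a pair query returns the heavier label with probability at least $0.55$. Thus either the odd-numbered or the even-numbered centers form a sorted list on which all comparisons have this reliability.

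Run the noisy binary search of Feige et al. (1994) on both lists. We recall why it tolerates unequal error probabilities. Take a balanced search tree on the gaps of the list, and attach an infinite path below each leaf. At each step, test the endpoints and the splitting point of the current interval, using a majority of $O(1)$ queries for each. Move to the parent if an endpoint test fails, and to the indicated child otherwise.

On the reliable list, each step moves toward, or further down, the correct path with conditional probability at least $2/3$. Any other step loses at most one unit of progress. By Hoeffding's inequality, $O(\log(n/\delta))$ steps identify the correct gap except with probability $\delta/(4n)$.

Each search returns a gap between positions $a$ and $a+2$ in the full list. Take the centers in positions $a,a+1,a+2$, where they exist, as candidates. These at most six candidates include the true neighbors of $i$ among all centers.

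Query $i$ against each candidate $N$ times. Except with probability $\delta/(4n)$, all empirical frequencies are within $\eta+\varepsilon$ of their values under $w$.

If some empirical odds of $i$ lie in $[2/5,5/2]$, assign $i$ to that center and let $u_i$ be those odds. Then (13) holds for $i$. Otherwise, every candidate's weight differs from $w_i$ by a factor of at least two, in the observed direction. Make $i$ a new center. Insert it after the last candidate it beat, or first if there is none. A union bound over insertions completes the proof. □

*Proof of Lemma 8.* The routine runs one round for each $g=2^{\lceil\log_2|B|\rceil},\dots,4,2,1$, in decreasing order.

1. Put $s=\max\{g,\lceil|B|/(k-1)\rceil\}$. List $B$ cluster by cluster and deal it cyclically into $s$ piles. Each pile has at most $k-1$ labels and may be empty.
2. Perform $M=\lceil Ns/g\rceil$ independent trials. In each, choose a uniform pile $A$ and query $A\cup\{c\}$ until $c$ is returned. Let $X$ count the other answers.
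3. Let $\bar X$ be the average count. If $s\bar X\ge g$ or $g=1$, stop and return $\widehat\rho=\max\{s\bar X,\varepsilon\}$.

We maintain the invariant $\rho\le4g$. It holds initially because (13) gives $\rho\le1.5|B|$.

A pile receives at most $|G_a|/s+1$ labels from cluster $G_a$. By (13),

$$w(A)\le\sum_{G_a\subseteq B}\Big(\frac{|G_a|}s+1\Big)3w_{c_a}\le\frac{9w(B)}s+3w_c\le39w_c.$$

Hence $P_{A\cup\{c\}}(c)\ge1/40-\eta\ge1/50$. Given the pile, $X$ is geometric with mean

$$\nu_A=\frac1{P_{A\cup\{c\}}(c)}-1=\frac{w(A)}{w_c}+O(\eta),\qquad\nu_A\le49.$$

Since $s\le3gn/k$, summing over piles gives

$$s\,\mathbb EX=\rho+O(\gamma g).$$

In particular, $\mathbb EX=O(g/s)$. For $|\lambda|\le1/200$,

$$\mathbb E[\exp(\lambda X)\mid A]=\frac1{1-\nu_A(\exp(\lambda)-1)}\le1+\lambda\nu_A+O(\lambda^2\nu_A).$$

Averaging over piles gives $\log\mathbb E\exp(\lambda X)\le\lambda\,\mathbb EX+O(\lambda^2g/s)$. Apply Chernoff's bound with $|\lambda|$ a small multiple of $\varepsilon$. Then

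$$\mathbb P\{|\bar X-\mathbb EX|>\varepsilon g/s\}\le2\exp(-\Omega(\varepsilon^2N)).$$

There are at most $\log_2n+2$ rounds. For large $C_0$, their total failure probability is at most $\delta/(4n)$.

In a successful round, $|s\bar X-\rho|=O(\gamma g)\le g/2$. If the routine continues, then $\rho\le1.5g$, so the invariant holds for $g/2$. If it stops, then $g=1$ or $\rho\ge g/2$. The final value of $g$ is therefore $\Theta(1+\rho)$, which proves the error bound.

A successful round uses $M(1+\bar X)=O(N|B|/g)$ queries, because $g\le s\le2|B|$. Summing this geometric sequence proves the query bound. □

## F Accuracy on Adjacent Blocks

We prove Lemma 9. Menus inside the first block are covered by (13) and (9). Fix consecutive blocks $B,B'$, and rescale $w$ and $\widehat w$ separately so that $w(B)=\widehat w(B)=1$. It suffices to treat menus in $B\cup B'$ that meet $B'$.

Let $Y$ be the union of the light clusters of $B'$. For their centers, Lemma 8 gives $\widehat\rho=(1+O(\gamma))\rho$. Hence

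$$\widehat w_i=(1+O(\gamma))\,w_i\qquad\text{for }i\in Y.\tag{22}$$

Suppose $B'$ also contains a heavy cluster $G$, with center $c$. Then $w(Y)\le21$ and $w_c=1/\rho\ge19$. The multiplier $\lambda=\widehat\rho/\rho$ satisfies $|\lambda-1|=O(\gamma w_c)$. On $G$, we have $\lambda\widehat w_i=u_iw_c=(1+O(\gamma))w_i$. Together with (22), this gives

$$\|\lambda\widehat w-w\|_T=O(\gamma)\,(w(T)+w_c)\qquad\text{for }T\subseteq B'.\tag{23}$$

Consequently, every block $D$ has a multiplier $\lambda_D$ such that

$$\|\lambda_D\widehat w-w\|_T=O(\gamma)\Big(w(T)+\max_{i\in D}w_i\Big)\qquad\text{for }T\subseteq D.\tag{24}$$

This follows from (13) for the first block, and from (22) or (23) for the others. None of these estimates uses the accuracy of an earlier block. Taking $T=D$ shows that $\lambda_D$ is within a factor $1+O(\gamma)$ of $w(D)/\widehat w(D)$. Thus (24) also holds with that multiplier, which equals one for $D=B$.

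Now let $S\subseteq B\cup B'$ meet $B'$. By (13), $\max_{i\in B}w_i\le5w(S)$. If $S\subseteq B\cup Y$, then (22) and (24) give

$$\|\widehat w-w\|_S=O(\gamma)\,w(S).$$

Otherwise $S$ meets $G$, so $w(S)\ge w_c/3$. By (24),

$$\|\lambda\widehat w-w\|_B\le|\lambda-1|+\|\widehat w-w\|_B=O(\gamma w_c).$$

Adding (23) gives $\|\lambda\widehat w-w\|_S=O(\gamma)\,w(S)$. In both cases, (9) yields $d_{\mathrm{TV}}(\widehat w_S,w_S)=O(\gamma)$. □

## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5):1453–1485.

Chambers, C. P. and Echenique, F. (2025). Decision theory and the "almost implies near" phenomenon. *arXiv preprint arXiv:2502.07126*.

Chierichetti, F., Das, A., Dasgupta, A., and Kumar, R. (2015). Approximate modularity. In *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.

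Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. *arXiv preprint arXiv:2601.04423*.

Dewasurendra, P. (2026). The confidence cost of pairwise distribution learning. Manuscript.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27(4):222–224.

Kalton, N. J. and Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278(2):803–816.

Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. (2026). Learning distributions from multiple data providers. *arXiv preprint arXiv:2607.24732*.

Luce, R. D. (1959). *Individual Choice Behavior: A Theoretical Analysis*. Wiley.

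Madow, W. G. (1949). On the theory of systematic sampling, II. *The Annals of Mathematical Statistics*, 20(3):333–354.

Rényi, A. (1955). On a new axiomatic theory of probability. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:285–335.

Ribe, M. (1979). Examples for the nonlocally convex three space problem. *Proceedings of the American Mathematical Society*, 73(3):351–355.

Seshadri, A. and Ugander, J. (2019). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. In *Proceedings of the 2019 ACM Conference on Economics and Computation*.

Wu, Y., Zhou, F., Zhou, J., and Lyu, G. (2026). Finite-query coherent projection of black-box conditional predictions. *arXiv preprint arXiv:2610.30708*.
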